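# Near-Optimal Experimental Design for Learning Causal Graphs with Sparse Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many non-adaptive experiments are needed to learn a causal graph from its essential graph when each experiment can intervene on at most $k$ variables. Earlier near-optimal designs covered special cases, such as cliques and graphs of small degree. We give a randomized $(1+1/k+\varepsilon)$-approximation algorithm for every essential graph and every $k$. We also show that a ratio of $1+\Omega(1/k)$ is NP-hard for every $k\ge5$, so the approximation threshold is $1+\Theta(1/k)$. Allowing one extra variable per experiment removes the barrier and gives an approximation scheme. Along the way, we extend Katona's theorem on separating systems from cliques to all chordal graphs, with an error term of optimal order. When variables have arbitrary costs, we give constant-factor bicriteria algorithms and rule out a bicriteria approximation scheme.

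## 1 Introduction

Observational data usually determine a causal graph only up to an equivalence class, and experiments are needed to orient the remaining edges [18, 21]. A laboratory can run only so many experiments, and it can control only so many variables in each one. These limits interact: smaller experiments must be more numerous, and how many are needed depends on the graph.

We work in the non-adaptive setting without latent confounders. Here a collection of interventions is guaranteed to learn the graph exactly when it cuts every undirected edge of the essential graph [14]. These undirected edges form a chordal graph. If interventions can have any size, the minimum number of them is $\lceil\log\chi\rceil$, where $\chi$ is the chromatic number, and an optimal design is easy to compute [4, 10].

Much less is known when interventions have size at most $k$. Katona [13] solved the case of a clique in 1966. Lindgren, Kocaoglu, Dimakis and Vishwanath [17] studied the problem on general chordal graphs, with and without costs on the variables. Their algorithm is nearly optimal when both $k$ and the maximum degree are $o(n^{1/3})$. On dense graphs it can lose a factor of about $k/2$, and its weighted version has no approximation guarantee. We treat both problems with no assumption on the degrees or on $k$.

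Our contributions:

- We show that the minimum number of $k$-sparse interventions is NP-hard to approximate within $1+\beta/k$, for an absolute constant $\beta>0$ and every $k\ge5$.
- We give an algorithm that uses $(1+1/k)\mathrm{OPT}+o(\mathrm{OPT})$ interventions on every chordal graph. This improves to $\mathrm{OPT}+o(\mathrm{OPT})$ on interval graphs, or if interventions may have size $k+1$.
- We prove that on chordal graphs, bounding the size of every intervention by $k$ takes barely more interventions than bounding their average size by $k$. The relative loss is $O(\log k/k)$, plus two interventions, and this order is best possible.
- With costs, we obtain nearly optimal cost with about twice the allowed number of interventions. For large $k$ we also obtain about twice the optimal cost with nearly the allowed number. Coming arbitrarily close to both targets at once is NP-hard.

## 2 Sparse Intervention Design

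### 2.1 Relevant Graph Theory Concepts

Throughout, $G=(V,E)$ has $n$ vertices and at least one edge, and logarithms are base two. We write $\tau$ for the size of a smallest vertex cover. A graph is *chordal* if it has no induced cycle of length at least four. In particular, any two independent sets of a chordal graph together induce a forest.

Every chordal graph has an *elimination forest*. This is a rooted forest on $V$ with two properties:

- **(E1)** Every edge of $G$ joins a vertex to one of its ancestors.
- **(E2)** If $u$ is adjacent to its descendant $v$, then $u$ is adjacent to every vertex between them.

To build one, take a perfect elimination ordering and let the parent of each vertex be its first later neighbor. For an interval graph we can use a single path, ordered by left endpoints. The *subtree* of $v$ consists of $v$ and its descendants. Let $Q_v$ consist of $v$ and the ancestors adjacent to $v$. By (E2), $Q_v$ is a clique.

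A chordal graph can be optimally colored in polynomial time. Dynamic programming over a clique tree also finds a maximum weight independent set of any prescribed cardinality in polynomial time.

### 2.2 Causal Graphs and Interventional Learning

Under causal sufficiency and faithfulness, observational data identify the *essential graph* of the causal DAG. Its undirected edges form a chordal graph $G$, possibly disconnected, and every chordal graph arises in this way [17].

An intervention on $I\subseteq V$ reveals the direction of each edge with exactly one endpoint in $I$. A fixed collection of interventions learns every DAG with the given essential graph if and only if each edge of $G$ is cut in this way [14]. From here on we work only with $G$.

### 2.3 Graph Separating Systems and Sparse Intervention Design

**Definition (Design).** A *graph separating system*, or *design*, of size $m$ is a sequence $I_1,\dots,I_m\subseteq V$ that cuts every edge of $G$. Empty sets are allowed. The design is *$k$-sparse* if $|I_i|\le k$ for all $i$.

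The *color* of $v$ is $c(v)=\{i:v\in I_i\}$, and its *level* is $|c(v)|$. A sequence of sets is a design exactly when adjacent vertices have different colors. Given weights $w_v\ge0$, define

$$\mathrm{load}=\sum_i|I_i|=\sum_v|c(v)|,\qquad \mathrm{cost}=\sum_v w_v|c(v)|.$$

**Definition (Minimum Size $k$-Sparse Intervention Design).** Given a chordal graph $G$ and an integer $k$, find a smallest $k$-sparse design. We denote its size by $m_k^*$.

**Definition (Minimum Cost $k$-Sparse Intervention Design).** Given also weights $w$ and a budget $m\ge m_k^*$, find a cheapest $k$-sparse design of size $m$.

For fixed $m$, we can test whether $m_k^*\le m$, and find a cheapest design of that size, in polynomial time. Feasibility forces $\chi\le2^m$, so the treewidth is bounded. A dynamic program can then record the colors in a bag and the sizes of the $m$ interventions.

Our randomized algorithms always return a valid design. By repetition, they meet their stated bounds with probability at least $1-2^{-n}$.

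## 3 Related Work

Eberhardt, Glymour and Scheines [8] initiated the study of how many experiments of bounded size are needed. Hyttinen, Eberhardt and Hoyer [11] connected this question to Katona's separating systems [13]. Shanmugam et al. [20] gave further constructions and lower bounds. These constructions are designed for cliques.

Kocaoglu, Dimakis and Vishwanath [14] introduced costs on chordal graphs. For interventions of unrestricted size, Lindgren et al. [17] proved NP-hardness and gave a $(2+\varepsilon)$-approximation when $m\ge\log\chi+\log\log n+5$. Addanki et al. [1] studied costs in the presence of latent variables.

The closest results to ours are also in [17]. They are the lower bound $m_k^*\ge\tau/k$ and an algorithm with ratio $1+k\Delta(\Delta+1)/n$, where $\Delta$ is the maximum degree. That algorithm intervenes on each vertex at most once. On a clique it therefore uses $n-1$ interventions, although $2n/k+k+2$ suffice. More generally, assigning distinct pairs of interventions to the vertices of a smallest vertex cover gives size at most $2m_k^*+k+2$ (see Lemma 11). We know of no earlier asymptotic ratio below this simple factor of two for general chordal graphs and large $k$.

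Choo, Shiragur and Bhattacharyya [5] find bounded-size designs within one of optimal for *verifying* a given DAG. There only the covered edges of that DAG must be cut. They also study adaptive search.

Partitioning a graph into independent sets of size at most $k$ is known as mutual exclusion scheduling [2], and it is NP-hard on interval graphs [3]. It corresponds to designs in which every vertex has level exactly one.

Our proofs borrow several tools:

- Appendix A extends Katona's exchange argument using Kempe chains.
- Appendix B combines an exchange of the empty color from [17] with the rounding that DeHaan and Friggstad [7] use for colorable subgraphs.
- Appendix C uses a crown reduction [6], together with configuration programs and linear grouping from bin packing [9, 12].
- The dummy vertices in Appendix E follow the scheduling reduction of Lenstra, Shmoys and Tardos [16].

## 4 Hardness of Minimum Size $k$-Sparse Intervention Design

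Without the sparsity constraint, a smallest design can be found in polynomial time. With it, the problem has no approximation scheme.

**Theorem 1.** *There is an absolute constant $\beta>0$ such that the following holds for every fixed $k\ge5$. Given a chordal graph and an integer $m$, it is NP-hard to distinguish $m_k^*\le m$ from $m_k^*>(1+\beta/k)m$. This remains true when $m$ must exceed any given constant.*

The proof, in Appendix E, reduces from three dimensional matching. The last sentence of the theorem shows that an additive error of $o(m_k^*)$ does not circumvent the hardness.

## 5 Approximation Guarantees for Minimum Size $k$-Sparse Intervention Design

Our main theorem matches this lower bound up to the constant in front of $1/k$.

**Theorem 2.** *There is a randomized polynomial time algorithm that, given a chordal graph $G$ and an integer $k$, returns a $k$-sparse design of size at most*

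$$\Big(1+\frac1k\Big)m_k^*+O\big((m_k^*)^{11/12}\big).$$

*The implied constant is absolute. The factor $1+1/k$ can be replaced by $1$ if $G$ is an interval graph, or if the output is allowed to be $(k+1)$-sparse.*

Instances with bounded $m_k^*$ can be solved exactly, which gives the following.

**Corollary 3.** *For every fixed $\varepsilon>0$, the minimum size problem has a randomized $(1+1/k+\varepsilon)$-approximation, with $k$ part of the input. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, its approximation threshold for fixed $k\ge5$ is $1+\Theta(1/k)$.*

The first ingredient is structural. Let $\mu_k$ be the least $m$ for which $G$ has a design of size $m$ and load at most $km$. This relaxation asks only that interventions have size at most $k$ on average. We have $\tau/k\le\mu_k\le m_k^*$, and Katona's theorem [13] says that $m_k^*=\mu_k$ for cliques. We show that equality nearly holds for all chordal graphs.

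**Theorem 4.** *For every chordal graph and every $k$,*

$$\mu_k\le m_k^*\le\Big(1+\frac{\log(4k)}{k}\Big)\mu_k+2.$$

See Appendix A for the proof. It shifts vertices from an oversized intervention to an undersized one. The conflicts that this can create form a forest, so setting aside logarithmically many vertices lets us shift exactly the required number.

In Appendix B we approximate $\mu_k$ by linear programming, which proves Theorem 2 for large $k$. The next proposition, proved in Appendix E, shows that no analysis against $\mu_k$ can prove it for small $k$.

**Proposition 5.** *For infinitely many $k$ there are chordal graphs with arbitrarily large $\mu_k$ and $m_k^*\ge(1+\Omega(\log k/k))\mu_k$.*

For small $k$ we use a stronger relaxation. Up to $O(k)$ extra interventions, only levels zero, one and two matter. The task becomes packing independent sets of size at most $k$, with a penalty for unpacked vertices.

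We split the elimination forest into a *core*, which is a union of few paths, and a *fringe*, which consists of small subtrees. On the core we round a configuration program with negligible loss, using the fact that a place reserved for a vertex can be taken by any of its descendants. We then fill the remaining room with fringe vertices. This evicts at most one core vertex from each independent set, which accounts for the factor $1+1/k$.

> **Algorithm 1: Minimum Size $k$-Sparse Intervention Design**
>
> For each candidate size $m$:
>
> 1. Set $q=\lceil m^{1/11}\rceil$.
> 2. If $k>q$, find a design with small load (Lemma 10) and balance it (Lemma 9).
> 3. If $k\le q$, find a packing with small load (Lemma 13) and convert it to a design (Lemma 11).
>
> Return the smallest valid design found.

The full proof is in Appendix C. We have not optimized the exponent $11/12$, and the guarantee is asymptotic rather than practical.

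## 6 Algorithms for Minimum Cost $k$-Sparse Intervention Design

By Theorem 1, it is NP-hard even to find a feasible solution to the minimum cost problem. An efficient algorithm must therefore be allowed to exceed the budget $m$.

**Theorem 6.** *Fix $\varepsilon>0$. There is a randomized polynomial time algorithm that, given an instance of the minimum cost problem with optimal cost $\mathrm{OPT}$, returns two $k$-sparse designs:*

1. *one of size at most $(1+\log(4k)/k+\varepsilon)m$ and cost at most $(2+\varepsilon)\mathrm{OPT}$;*
2. *one of size at most $(2+\varepsilon)m$ and cost at most $(1+\varepsilon)\mathrm{OPT}$.*

See Appendix D for the proof. In the minimum size problem, the loss vanishes as $k$ grows or when one extra variable is allowed. With costs, neither is enough.

**Theorem 7.** *There are constants $\varepsilon>0$ and $k_0$ such that the following holds for every fixed $k\ge k_0$. Given an instance of the minimum cost problem, it is NP-hard to find a $(1+\varepsilon)k$-sparse design of size at most $(1+\varepsilon)m$ and cost at most $(1+\varepsilon)\mathrm{OPT}$.*

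The proof is in Appendix E. The exact trade-off between size and cost remains open, as does the best constant in front of $1/k$ in Corollary 3.

## References

[1] R. Addanki, S. Kasiviswanathan, A. McGregor, C. Musco. Efficient intervention design for causal discovery with latents. *ICML*, 2020.

[2] B. Baker, E. Coffman. Mutual exclusion scheduling. *Theoretical Computer Science*, 1996.

[3] H. Bodlaender, K. Jansen. Restrictions of graph partition problems, Part I. *Theoretical Computer Science*, 1995.

[4] M.-C. Cai. On separating systems of graphs. *Discrete Mathematics*, 1984.

[5] D. Choo, K. Shiragur, A. Bhattacharyya. Verification and search algorithms for causal DAGs. *NeurIPS*, 2022.

[6] B. Chor, M. Fellows, D. Juedes. Linear kernels in linear time, or how to save $k$ colors in $O(n^2)$ steps. *WG*, 2004.

[7] I. DeHaan, Z. Friggstad. Approximate minimum sum colorings and maximum $k$-colorable subgraphs of chordal graphs. arXiv:2406.18835.

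[8] F. Eberhardt, C. Glymour, R. Scheines. On the number of experiments sufficient and in the worst case necessary to identify all causal relations among $N$ variables. *UAI*, 2005.

[9] W. Fernandez de la Vega, G. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1981.

[10] A. Hauser, P. Bühlmann. Two optimal strategies for active learning of causal models from interventional data. *International Journal of Approximate Reasoning*, 2014.

[11] A. Hyttinen, F. Eberhardt, P. Hoyer. Experiment selection for causal discovery. *JMLR*, 2013.

[12] N. Karmarkar, R. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. *FOCS*, 1982.

[13] G. Katona. On separating systems of a finite set. *Journal of Combinatorial Theory*, 1966.

[14] M. Kocaoglu, A. Dimakis, S. Vishwanath. Cost-optimal learning of causal graphs. *ICML*, 2017.

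[15] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[16] J. K. Lenstra, D. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 1990.

[17] E. Lindgren, M. Kocaoglu, A. Dimakis, S. Vishwanath. Experimental design for cost-aware learning of causal graphs. *NeurIPS*, 2018. arXiv:1810.11867.

[18] J. Pearl. *Causality*. Cambridge University Press, 2009.

[19] E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 1994.

[20] K. Shanmugam, M. Kocaoglu, A. Dimakis, S. Vishwanath. Learning causal graphs with small interventions. *NIPS*, 2015.

[21] P. Spirtes, C. Glymour, R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

# Appendix

## A Proof of the Extension of Katona's Theorem

We begin with a form of the standard logarithmic bound on the pathwidth of a forest.

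**Lemma 8.** *Let $F$ be a forest with bipartition $(A,B)$ and $|A|<k$. All its vertices can be moved through the states* unflipped, held, flipped, *in this order and one change at a time, so that at every moment:*

- *no edge joins an unflipped vertex to a flipped vertex;*
- *the held vertices lie in one component, and there are at most $\log(4k)$ of them.*

*Proof.* Process the components one after another. A component with no vertex of $A$ is a single vertex, which we hold and then flip. In a component with $a\ge1$ vertices of $A$, hold a centroid, that is, a vertex whose removal leaves components with at most $a/2$ vertices of $A$ each. Process these components recursively, then flip the centroid. At most $\lfloor\log a\rfloor+2$ vertices are held at once. ∎

**Lemma 9.** *Given a design of size $m$ and load at most $km$ for a chordal graph, we can construct in polynomial time a $k$-sparse design of size at most $(1+\log(4k)/k)m+2$. The level of each vertex at most doubles.*

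*Proof.* Initially all interventions are *open* and all vertices are *active*. We work in rounds. Each round closes one intervention and *retires* a few vertices. We maintain three invariants:

1. Adjacent active vertices have different colors.
2. The open interventions have average size at most $k$, and each closed one has size at most $k$.
3. A retired vertex belongs to exactly one intervention, namely the one closed in the round when it retired.

Suppose some open $I_j$ has more than $k$ vertices. By invariant 2, some open $I_i$ has fewer than $k$. Put $A=I_i\setminus I_j$ and $B=I_j\setminus I_i$. These vertices are active by invariant 3. Let $F$ be the graph on $A\cup B$ whose edges are the edges $uv\in E$ with

$$u\in A,\qquad v\in B,\qquad c(u)\setminus\{i\}=c(v)\setminus\{j\}.$$

Each component of $F$ uses at most two colors. Since $G$ is chordal, $F$ is a forest.

Run Lemma 8 on $F$, with the following meaning. An unflipped vertex keeps its color. A held vertex has color $\{i\}$. A flipped vertex has its color from the start of the round, with $i$ and $j$ exchanged.

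Each step changes $|I_i|$ by at most one. This size starts below $k$ and would end at the original value of $|I_j|$, which exceeds $k$. Stop when it equals $k$. Retire the held vertices and close $I_i$.

To check invariant 1, take an edge between two vertices that are still active.

- If their colors differed outside $\{i,j\}$, they still do.
- Otherwise, if one color contained both or neither of $i,j$, then exchanging $i$ and $j$ cannot make the colors equal.
- In the remaining case the edge lies in $F$, so both ends were flipped or neither was.

For invariant 2, the sum $|I_i|+|I_j|$ is unchanged, no other intervention grows, and the newly closed intervention has size exactly $k$. Invariant 3 holds by construction.

After at most $m$ rounds, all interventions have size at most $k$, and at most $m\log(4k)$ vertices have retired. Make two lists of retired vertices, according to whether they were in $A$ or in $B$ in their round. Cut each list into sets of size at most $k$, and add these sets as new interventions. At most $m\log(4k)/k+2$ sets are needed.

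A new intervention separates each retired vertex from all active vertices and from all vertices on the other list. Vertices retired in different rounds are separated by invariant 3. Two vertices from the same round and the same list lay on the same side of one component of $F$. They had the same color at the start of that round, so they are not adjacent. Hence the result is a design.

Active vertices keep their levels. Retired vertices had level at least one and now have level two. ∎

Theorem 4 follows by taking $m=\mu_k$.

## B Finding a Design with Small Load

**Lemma 10.** *There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$, $\delta=m^{-1/4}$ and $m'=\lceil(1+2\delta)m\rceil$. Suppose a chordal graph has a design of size $m$, load at most $km$ and cost $W$. Then a randomized algorithm, polynomial in the input size and $m$, finds a design of size $m'$, load at most $km'$ and cost at most $(1+2\delta)W$.*

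*Proof.* **Fixing level zero.** Let $S^*$ be the set of vertices of level zero in the assumed design. We try every value of $|S^*|$ and compute a maximum weight independent set $S$ of that cardinality.

In the assumed design, recolor $S$ with $\emptyset$ and $S^*\setminus S$ with $\{m+1\}$. The coloring remains proper. Since $|S|=|S^*|$ and $w(S)\ge w(S^*)$, neither the load nor the cost increases. In particular, $V'=V\setminus S$ satisfies $|V'|\le km$ and $w(V')\le W$.

Put $d=\min\{m+1,\lfloor\log(km)\rfloor+1\}$. A color of size greater than $d$ has at least $km$ nonempty subsets of size at most $d$. One of them is unused by the other vertices and can replace it. We may therefore assume that all levels are at most $d$.

**The linear program.** Use variables $x_{v,i}\ge0$ for $v\in V'$ and $1\le i\le d$. Minimize $\sum_{v,i}i\,w_vx_{v,i}$ subject to

$$\sum_i x_{v,i}=1\ \ \forall v,\qquad \sum_{u\in Q_v\cap V'}x_{u,i}\le\binom{m+1}{i}\ \ \forall v,i,\qquad \sum_{v,i}i\,x_{v,i}\le km.$$

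The design above shows that the optimum is at most $W$.

**Rounding.** Independently for each $v\in V'$, draw $\ell_v=i$ with probability $x_{v,i}$. Let $M=\lceil(1+\delta)(m+1)\rceil$. Going down the elimination forest, give $v$ an $\ell_v$-element subset of $[M]$ that is not used on $Q_v\setminus\{v\}$. This takes at most $n$ trials. If there is no such subset, $v$ *fails*.

A failed vertex receives the color $c_0(v)\cup\{M+1\}$, where $c_0$ is a fixed proper coloring of $G$ by subsets of $[m]$. The result is a design of size $M+1$, which is at most $m'$ for large $m$.

Condition on $\ell_v=i$, and let $N=\max\{\binom{m+1}{i},m+1\}$. The number of other vertices of $Q_v$ that drew $i$ is a sum of independent indicators with mean at most $N$. Also $\binom Mi\ge(1+\delta)N$. By the Chernoff bound, $v$ fails with probability at most $e^{-\delta^2N/3}\le e^{-\sqrt m/3}$.

We now combine three estimates.

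- A failed vertex has level at most $m+1$. By Markov's inequality, failed vertices contribute at most $\delta km$ to the load and at most $\delta W$ to the cost, except with probability $2(m+1)e^{-\sqrt m/3}/\delta$.
- The sum $\sum_v\ell_v$ has mean at most $km$ and variance at most $dkm$. It exceeds $(1+\delta)km$ with probability at most $d/(\delta^2km)=O(\log m/\sqrt m)$.
- By Markov's inequality, $\sum_vw_v\ell_v\le(1+\delta)W$ with probability at least $\delta/2$.

For large $m$, both required bounds therefore hold with probability at least $\delta/4$. We repeat the rounding and keep the cheapest design of load at most $km'$. ∎

## C Proof of the Approximation Guarantee

### C.1 Packings and Blocks

A *packing* consists of disjoint independent sets $S_0,S_1,\dots,S_M$. We call $S_1,\dots,S_M$ its *classes*, and we call a vertex *loose* if it lies in none of the $M+1$ sets. The load of the packing is

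$$\Lambda=\sum_{i=1}^M|S_i|+2\cdot\#\{\text{loose vertices}\}.$$

A $k$-sparse design of size $m$ gives a packing with $m$ classes of size at most $k$ and load at most $km$. Take $S_0$ to be the vertices of color $\emptyset$ and $S_i$ to be those of color $\{i\}$. The converse nearly holds.

**Lemma 11.** *A packing with $M$ classes of size at most $\kappa$ and load $\Lambda$ yields, in polynomial time, a $\kappa$-sparse design of size $\max\{M,\lceil\Lambda/\kappa\rceil+\kappa+1\}$.*

*Proof.* Give $S_0$ the color $\emptyset$ and $S_i$ the color $\{i\}$. We give the loose vertices distinct two-element colors, one at a time.

At most $\Lambda/\kappa$ interventions are ever full, so at least $\kappa+1$ have room. Choose one of these, $I_i$. The index $i$ occurs in at most $\kappa-1$ of the pairs used so far. Hence there is another $I_j$ with room such that $\{i,j\}$ is unused. ∎

**Lemma 12.** *Fix an elimination forest and an integer $L\ge1$. We can partition $V$ into a sequence of at most $n/L+1$* blocks, *each of size at most $2L$, such that:*

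- *every ancestor of a vertex lies in the same block or an earlier one;*
- *the neighbors of a block that lie in earlier blocks form a clique.*

*Proof.* Add a virtual root above the forest. While at least $L$ vertices remain, choose a lowest node $a$ with at least $L$ remaining descendants. Each child subtree of $a$ has at most $L$ remaining vertices. Remove child subtrees of $a$ until at least $L$ vertices have been removed, and make these vertices a block. The final remainder is one more block.

List the blocks in reverse order of removal. The first property is immediate. By (E1), an earlier neighbor of the block cut off at $a$ is either $a$ or an ancestor of $a$. By (E2) it lies in the clique $Q_a$. If $a$ is the virtual root, there is no such neighbor. ∎

### C.2 Finding a Good Packing

**Lemma 13.** *Let $q\ge k$ be an integer, let $\kappa\in\{k,k+1\}$, and put $\rho=m/q+q^{10}$. Suppose a chordal graph has a packing with $m$ classes of size at most $k$ and load at most $km$. Then a randomized polynomial time algorithm finds, with probability at least $1/2$, a packing with $M$ classes of size at most $\kappa$ and load $\Lambda$, where*

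$$\Lambda\le(k+1)m+O(k\rho),\qquad M\le\max\{m,\Lambda/\kappa\}+O(\rho).$$

*For interval graphs, the first bound improves to $\Lambda\le km+O(k\rho)$.*

*Proof.* We use the parameters $g=q^5$, $s=q^8$ and $L=q^{10}$.

**Step 1: Shrinking the graph.** The complement of $S_0$ in the assumed packing is a vertex cover, so $\tau\le km$. Let $I$ be a maximum independent set. By a minimum cut computation, find $J\subseteq I$ maximizing $|J|-2|N(J)|$, where $N(\cdot)$ denotes the neighborhood. Comparing $J$ with $I$ gives $|I\setminus J|\le2\tau$. Hence $|V\setminus J|\le3km$.

We may assume that $J\subseteq S_0$. To see this, let $H=S_0\cap N(J)$. The set $J\setminus N(H)$ has no neighbor in $H$, so the choice of $J$ gives $|J\cap N(H)|\ge2|H|$. The vertices of $J\cap N(H)$ lie outside $S_0$, and each contributes at least one to the load. Making $H$ loose and moving $J$ into $S_0$ therefore does not increase the load.

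We delete $J$, forbid $N(J)$ from entering $S_0$, and add $J$ back to $S_0$ at the end. From now on $V$ and $n$ refer to the smaller graph, so

$$n\le3km\le3qm.$$

**Step 2: The linear program.** Fix an elimination forest. The *core* $K$ consists of the vertices whose subtrees have more than $s$ vertices. All other vertices form the *fringe*. The core is closed under taking ancestors and has at most $n/s$ leaves. Partition it into at most $n/s$ downward paths.

Use a variable $z_v\ge0$ for every vertex. Use a variable $y_S\ge0$ for every independent set $S\subseteq K$ with $|S|\le k$, including the empty set. Write $x_v=\sum_{S\ni v}y_S$. The program is

$$\text{minimize}\quad\sum_{v\in K}(2-2z_v-x_v)+\sum_{v\notin K}(1-z_v)$$

subject to

$$\sum_Sy_S=m,\qquad \sum_{u\in Q_v}z_u\le1\ \ (v\in V),\qquad z_v+x_v\le1\ \ (v\in K),\qquad z_v=0\ \ (v\in N(J)).$$

The assumed packing, with its classes restricted to $K$, gives a solution of value at most $km$. Separating the dual amounts to finding a maximum weight independent set of size at most $k$. The ellipsoid method therefore finds an optimal solution with polynomial support in polynomial time [15].

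**Step 3: Sampling.** We can sample an independent set with marginals $z$ as follows. Go down the forest. If no vertex of $Q_v\setminus\{v\}$ has been taken, take $v$ with probability

$$z_v\Big/\Big(1-\sum_{u\in Q_v\setminus\{v\}}z_u\Big).$$

The marginals are correct by induction, because at most one vertex of a clique is ever taken.

Apply Lemma 12 with parameter $q$. Independently for each block, sample such a set and keep its intersection with the block. Let $Z$ be the union of these intersections.

Each core vertex $v\notin Z$ then *picks* a set $S\ni v$ with probability $y_S/(1-z_v)$, and picks nothing with the remaining probability. Unconditionally, $v$ picks $S$ with probability $y_S$. We also create $m$ *sources*, each of which picks $S$ with probability $y_S/m$. The outcomes for distinct blocks and sources are mutually independent.

Give each vertex a provisional load:

- $0$ if it lies in $Z$;
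- $1$ if it picked a set, or if it is a fringe vertex outside $Z$;
- $2$ otherwise, in which case it is declared loose.

The total $\Lambda_0$ has expectation equal to the value of the program. Each block contributes at most $4q$, so the variance is at most $4qkm$. With probability at least $3/4$,

$$\Lambda_0\le km+4\sqrt{qkm}=km+O(k\rho).\tag{1}$$

To form $S_0$, add the parts of $Z$ block by block. By Lemma 12, at most one previously kept vertex has a neighbor in the next block. Make that vertex loose. The resulting set is independent, and the load increases by at most $2(n/q+1)=O(k\rho)$.

**Step 4: Assembling classes on the core.** For $u\in S$, let $b(u,S)$ be the number of members of $S$ in the subtree of $u$. The *$S$-parent* of $u$ is its nearest proper ancestor in $S$, if there is one. We define requests and slots, each labeled by a pair $(u,b)$ with $u\in K$ and $1\le b\le k$.

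- A vertex $v$ that picked $S$ makes the *request* $(v,b(v,S))$. It also offers the *slot* $(u,b(u,S))$ for each $u\in S$ whose $S$-parent is $v$.
- A source that picked $S$ offers the slot $(u,b(u,S))$ for each $u\in S$ with no $S$-parent.

The expected number of requests labeled $(u,b)$ and the expected number of slots labeled $(u,b)$ are both

$$\lambda(u,b)=\sum_{S\ni u:\ b(u,S)=b}y_S\le1.$$

Moreover, $\sum_{u,b}\lambda(u,b)\le n$.

For each core path and each $b$, cut the path from the top into consecutive groups. Each group has $\lambda(\cdot,b)$-mass in $[g,g+1)$, except that the last may have less. Among requests and slots with this value of $b$, match as many requests of each group as possible to distinct slots of the preceding group. Let $U$ be the total number of unmatched requests.

We bound $\mathbb E U$. There are at most $kn/s$ first groups, and each has at most $g+1$ requests in expectation. There are at most $n/g$ other groups.

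The slots offered by one vertex or source lie at pairwise incomparable vertices, so at most one of them lies on a given path. Thus the number of slots in a group is a sum of independent variables in $[0,2q]$, one for each block or source. The same holds for requests. Both counts have variance at most $2q(g+1)$.

The expected number of requests in a group exceeds the expected number of slots in the preceding group by at most one. So each group other than a first group has at most $1+2\sqrt{2q(g+1)}$ unmatched requests in expectation. Therefore

$$\mathbb E U=O\Big(\frac{kng}{s}+n\sqrt{\frac qg}\Big)=O\Big(\frac n{q^2}\Big)=O\Big(\frac mq\Big).$$

With probability at least $1/2$, both (1) and $U=O(m/q)$ hold. Assume that they do.

Link each vertex whose request is matched to the owner of its slot. That owner is a source or a proper ancestor, so the links form a forest. Let $D(v)$ consist of $v$ and all vertices below it in this forest of links.

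*Claim. If $v$ made the request $(v,b)$, then $D(v)$ is an independent set of size at most $b$ within the subtree of $v$ in the elimination forest.*

We argue from the bottom up. Let $(u_1,b_1),\dots,(u_t,b_t)$ be the slots of $v$. The $u_j$ are pairwise incomparable descendants of $v$, none is adjacent to $v$, and $\sum_jb_j=b-1$.

A vertex $v_j$ matched to the $j$th slot is a descendant of $u_j$. By induction, $D(v_j)$ is independent, has size at most $b_j$, and lies in the subtree of $u_j$. By (E1), there are no edges between these subtrees. By (E2), $v$ has no neighbor in any of them. This proves the claim.

The same argument shows that the vertices linked below a source form an independent set of size at most $k$. The vertices that picked a set are thus partitioned into $m+U$ classes of size at most $k$, one for each source and one for each unmatched request.

**Step 5: Placing the fringe.** Call a fringe vertex outside $Z$ *waiting*. The fringe consists of subtrees of size at most $s$ with no edges of $G$ between them. Hence any $\kappa s$ waiting vertices contain an independent set of size $\kappa$.

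Apply Lemma 12 again, now with parameter $L$. For each new block, repeat the following while it has at least $\kappa s$ waiting vertices.

1. Choose an independent set $X$ of $\kappa$ waiting vertices in the block.
2. Choose a class that has not yet been treated and has no vertex in the block. If there is none, open a new empty class.
3. Make loose every member of the class that has a neighbor in $X$.
4. Move vertices of $X$ into the class until it has size exactly $\kappa$, and mark it as treated.

At the end, make all remaining waiting vertices loose.

An untreated class contains only core vertices. A core vertex adjacent to a fringe vertex is its ancestor. So any member removed in item 3 lies in an earlier block, and Lemma 12 shows that there is at most one such member. These removals increase the load by at most $m+U$ in total.

The leftover waiting vertices increase the load by at most $\kappa s(n/L+1)=O(k\rho)$. Together with Step 3, this gives $\Lambda\le(k+1)m+O(k\rho)$.

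If no new class was opened, then $M=m+U$. Otherwise, at the moment one was opened, every untreated class met the current block. So at most $2L$ classes remain untreated at the end. Every treated class has exactly $\kappa$ vertices, which gives $M\le\Lambda/\kappa+2L$.

For an interval graph, take the elimination forest to be a path. The fringe then has at most $s$ vertices. In place of Step 5 we make all waiting vertices loose, and obtain $\Lambda\le km+O(k\rho)$ and $M=m+U$. ∎

### C.3 Proof of Theorem 2

Run Algorithm 1 for all $m_0\le m\le\max\{n,m_0\}$, discarding runs that fail. Consider $m=\max\{m_k^*,m_0\}$ and $q=\lceil m^{1/11}\rceil$.

If $k>q$, Lemma 10 with unit weights, followed by Lemma 9, gives a $k$-sparse design of size at most

$$\Big(1+\frac{\log(4k)}k\Big)\big\lceil(1+2m^{-1/4})m\big\rceil+2=m+O(m^{10/11}\log m).$$

This satisfies all three assertions of the theorem.

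If $k\le q$, then $\rho=O(m^{10/11})$. Lemmas 13 and 11 give a $\kappa$-sparse design of size at most

$$\frac{k+1}{\kappa}\,m+O(m^{10/11}).$$

Taking $\kappa=k$ gives the main bound, and taking $\kappa=k+1$ gives the bound with one extra variable. For interval graphs, the improved load bound with $\kappa=k$ gives size $m+O(m^{10/11})$. ∎

## D Proof of the Guarantees with Costs

*Proof of Theorem 6.* We may assume $m\le n$. Indeed, any design can be replaced by single-vertex interventions on its vertices of positive level, at no greater cost. If $m$ is below a constant depending on $\varepsilon$, we solve the instance exactly.

Otherwise, Lemma 10 gives a design of size $m'=\lceil(1+2\delta)m\rceil$, load at most $km'$ and cost at most $(1+2\delta)\mathrm{OPT}$, where $\delta=m^{-1/4}$ is as small as we wish.

For the first design, apply Lemma 9, which at most doubles the cost.

For the second, split each intervention $I$ into $\lceil|I|/k\rceil$ parts of size at most $k$. An edge cut by $I$ is cut by one of its parts. The cost is unchanged, and the number of parts is at most $m'+km'/k=2m'$. ∎

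## E Proofs of the Lower Bounds

We use the following theorem of Petrank [19]. There are constants $D$ and $\gamma>0$ for which this problem is NP-hard. The input is a family of $t$ triples on $3N$ elements, with each element in at most $D$ triples. The task is to distinguish families that contain $N$ disjoint triples from families in which every matching has at most $(1-\gamma)N$ triples.

We may assume $N\le t\le DN$. By taking disjoint copies, we may also assume that $N$ exceeds any given constant.

For a chordal graph $H$, let $H^+$ be the chordal graph obtained by attaching two pendant vertices to every vertex.

**Lemma 14.** *Suppose $H$ has $km$ vertices and $H^+$ has a $k$-sparse design of size $m'$. Then $m'\ge m$, and $H$ has disjoint independent sets $S_1,\dots,S_{m'}$ of size at most $k$ that miss at most $k(m'-m)$ vertices. Moreover, $\sum_i(k-|S_i|)\le2k(m'-m)$.*

*Proof.* Let $S_i$ be the vertices of $H$ with color $\{i\}$, and suppose these sets miss $b$ vertices. A missed vertex either has level at least two, or has level zero and forces both of its pendant vertices to have positive level. Counting the load gives $km+b\le km'$. Finally, $\sum_i(k-|S_i|)=km'-(km-b)$. ∎

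### E.1 Proof of Theorem 1

**Construction.** Put $m=2t$. The graph $H$ contains a clique of $m$ *anchors*, two for each triple $T$, called $a_T$ and $a'_T$. Every other vertex has a list of anchors, and is adjacent to all anchors that are not on its list.

| Vertices | List |
|---|---|
| a star with four leaves, for each triple $T$ | $a_T,\ a'_T$ |
| one vertex for each element $e$ | all $a_T$ with $e\in T$ |
| $3(t-N)$ dummy vertices | all $a'_T$ |
| $k-5$ private vertices for each anchor | that anchor |

The only edges between non-anchors are those of the stars. We call the vertices in the first three rows *shared*. There are $8t=4m$ shared vertices, so $H$ has $km$ vertices.

Eliminating first the non-anchors other than star centers, then the centers, and then the anchors shows that $H$ is chordal. The instance is $H^+$.

**Completeness.** Suppose there is a perfect matching. If $T$ is in it, group $a_T$ with the center of its star and the three elements of $T$, and group $a'_T$ with the four leaves. Otherwise, group $a_T$ with the four leaves, and group $a'_T$ with the center and three dummies.

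Adding the private vertices partitions $H$ into $m$ independent sets of size $k$. These sets form a $k$-sparse design for $H^+$.

**Soundness.** Suppose $m_k^*\le(1+\beta/k)m$, and take the sets from Lemma 14. They miss at most $\beta m$ vertices, and at most $2\beta m$ of them have fewer than $k$ vertices. Call an anchor, and the set containing it, *good* if that set has exactly $k$ vertices. All but at most $3\beta m$ anchors are good.

Each good set has at least four shared vertices. Hence

$$\#\{\text{shared vertices outside good sets}\}+\#\{\text{good sets with more than four shared vertices}\}\le12\beta m.$$

Call $T$ *clean* if both of its anchors are good, its whole star lies in good sets, and the set of $a_T$ has exactly four shared vertices. At most $15\beta m$ triples are not clean.

The star of a clean triple is divided between the sets of its two anchors, so its center lies in one and all its leaves lie in the other. Thus the set of $a_T$ contains either no element or all three elements of $T$. The clean triples of the second kind form a matching.

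An element not covered by this matching lies outside the good sets or belongs to a triple that is not clean. There are at most $12\beta m+45\beta m$ such elements. The matching therefore has at least

$$N-19\beta m\ge(1-38D\beta)N$$

triples. With $\beta=\gamma/(39D)$, this exceeds $(1-\gamma)N$. ∎

### E.2 Proof of Proposition 5

Let $h\ge3$ be odd. The complete ternary tree $T$ of height $h$ has an even number $\nu=(3^{h+1}-1)/2$ of nodes. Put $k=3\nu/2$.

Form a tree $F$ whose vertices are the nodes of $T$ and two *helpers* for each node. Both helpers of $u$ are adjacent to $u$, and one of them is also adjacent to the parent of $u$, if there is one. There are no other edges. Thus $F$ has $2k$ vertices and maximum degree five.

Replace each vertex of $F$ by a clique of size $r$, and join the cliques of adjacent vertices completely. This gives a chordal graph $H$ with $km$ vertices, where $m=2r$. Since $H$ is $m$-colorable, $\mu_k(H^+)\le m$. Since $\tau(H^+)=km$, equality holds.

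Suppose $H^+$ has a $k$-sparse design of size $(1+\eta)m$. Each set $S_i$ from Lemma 14 projects injectively to an independent set of $F$. Let $d_i=k-|S_i|$, and let $e_i$ be the number of edges of $F$ with neither end in this projection.

Each edge of $F$ corresponds to a clique of size $m$ in $H$, and each missed vertex of $H$ lies in at most five of these cliques. Hence $\sum_ie_i\le2k\cdot\eta m+5\eta km$. Also $\sum_id_i\le2\eta km$. So some projection $S$ has parameters with $e+d\le9\eta k$.

Let $W$ be the set of nodes of $T$ outside $S$. Only helpers of nodes in $W$ can lie in $S$, and each such helper outside $S$ gives an edge counted by $e$. Thus $|S|=\nu+|W|-e'$ for some $0\le e'\le e$. Since $|S|=3\nu/2-d$,

$$\nu=2|W|+2d-2e'.$$

Every edge of $T$ with exactly one end in $W$ also gives a distinct edge counted by $e$. So $|W|$ is a signed sum of at most $e+1$ subtree sizes, each of the form $(3^j-1)/2$. It follows that $\nu$ is a signed sum of at most $4(e+d)+2$ powers of three.

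On the other hand, $N_j=(3^j-1)/2$ needs at least $j$ such terms. We prove this by induction on $j$, the case $j=0$ being trivial. As $N_j=3N_{j-1}+1$, the terms $\pm1$ in a representation sum to $1+3a$ for some integer $a$, so there are at least $1+|a|$ of them. The other terms, divided by three, represent $N_{j-1}-a$, so there are at least $j-1-|a|$ of them.

Therefore $36\eta k+2\ge h+1$. This gives $\eta=\Omega(\log k/k)$, for every $r$. ∎

### E.3 Proof of Theorem 7

Start from an instance of the matching problem with $N>2D$, and let $p=\lfloor(k-2D-1)/3\rfloor$. Build a clique with one vertex of weight $1$ for each triple and one vertex $z$ of weight $4t$. Add $p$ copies of each element, with weight $0$ and no edges among them. A copy is adjacent to $z$ and to every triple that does not contain its element. This graph is chordal. Set $m=N$.

Suppose there is a perfect matching. Give $z$ the empty color. Give the $i$th matched triple, and all copies of its elements, the color $\{i\}$. Give the other triples distinct colors of the form $\{i,i+j\}$, with indices modulo $N$ and $1\le j\le D$. Every intervention has size at most $3p+1+2D\le k$, and the cost is $2t-N$.

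Now suppose every matching has at most $(1-\gamma)N$ triples. Assume there is a $(1+\varepsilon)k$-sparse design of size at most $(1+\varepsilon)N$ and cost at most $(1+\varepsilon)(2t-N)$, where $\varepsilon<1$. Then $z$ has the empty color, so every other vertex has positive level.

Let $a$ be the number of triples of level one. The bounds on cost and size give

$$(1-2D\varepsilon)N\le a\le(1+\varepsilon)N.$$

Thus at most $(2D+1)\varepsilon N$ one-element colors are unused by triples.

Take a maximal matching among these $a$ triples. Each of the others covers at most two further elements, so together the $a$ triples cover at most $2a+(1-\gamma)N$ elements. At least $(\gamma-2\varepsilon)N$ elements are therefore uncovered.

A copy of an uncovered element has level at least two, unless it has one of the unused one-element colors. Counting the load gives

$$3pN+(\gamma-2\varepsilon)pN-(2D+1)\varepsilon(1+\varepsilon)kN\le(1+\varepsilon)^2kN.$$

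Divide by $kN$. As $\varepsilon\to0$ and $k\to\infty$, the left side tends to $1+\gamma/3$ and the right side tends to $1$. So the inequality fails for a small constant $\varepsilon$ and all large $k$. An algorithm with the guarantee in the theorem would therefore distinguish the two cases of the matching problem. ∎
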